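\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,dsfont,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\blacksquare$\\}

\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\one{\mathds{1}}
\def\bT{\mathbf{T}}
\def\bD{\boldsymbol{\Delta}}
\def\Dtv{\bD_{\rm tv}}
\def\Dbuf{\bD_{\rm buf}}
\def\Dti{\bD_{\rm ti}}
\def\Ddel{\bD_{\rm del}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Necessary and sufficient conditions for the robust $L_1/\ell_1$ stability and performance of impulsive linear positive systems with dynamic uncertainties or constant delays under range dwell-time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
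Exact conditions are obtained for the robust stability and the worst-case hybrid $L_1/\ell_1$-gain of linear positive impulsive systems in linear fractional form, with dwell-times in a range $[\Tmin,\Tmax]\subset(0,\infty)$. Robust stability means here an $L_1/\ell_1$ bound that is uniform in the uncertainty and in the impulse times. For block-diagonal causal uncertainties of gain at most one, constant $D$-scalings are shown to be lossless. Briat's sufficient conditions, with constant scalings and strict inequalities, then become the first level of a necessary and sufficient hierarchy of timer-dependent linear programs. For constant delays, the same scalings can be conservative by an arbitrarily large factor. When $\Tmin<\Tmax$, the delay-independent problem is solved exactly, for any number of delays in the flow and in the jumps and with no periodicity assumption. The worst-case system is a delay-free cascade of copies of the plant, each with its own impulse times. Its truncations give upper bounds that converge geometrically to the worst-case gain, and scalar distributed delays of total mass at most one are never worse than pure delays. When only the flow is delayed, the criterion is equivalent to a hierarchy of linear programs with several timers.
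\end{abstract}

\section{Introduction}

Robustness analysis is often exact for time-invariant positive systems. Diagonal scalings are lossless for them \cite{Briat:13,Colombino:16}, and constant delays have no effect on their stability \cite{Haddad:04}. Much less is known once the state jumps at uncertain instants.

Briat \cite[Theorem 6]{Briat:18} gave conditions for the robust stability and the hybrid $L_1/\ell_1$ performance of uncertain positive impulsive systems under range dwell-time. They combine one timer-dependent linear copositive function with $D$-scalings that commute with the uncertainty, and they are sufficient only. For delays, the commutation requirement leads in \cite{Briat:18} to an alternative. Either the scalings are constant, or the dwell-time sequence is periodic with a period dividing the delay, in which case the conditions reduce to those of the zero-delay system. Necessary and sufficient gain conditions were later obtained for a fixed impulse sequence and in the absence of uncertainty \cite{Briat:21}. Further sufficient conditions for delay systems, based on copositive Lyapunov--Krasovskii functionals, appear in \cite{Zhu:20,Zhu:22}. We are not aware of an exact criterion for the uncertain or the delayed system under range dwell-time. The objective of this paper is to provide both, for $0<\Tmin\le\Tmax<\infty$ and for a notion of stability that is uniform over the uncertainty set.

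The first part of the paper deals with block-diagonal causal uncertainties of gain at most one. Theorem \ref{th:tv} shows that constant scalings lose nothing, even though the same scaling has to serve all impulse sequences. It also shows that the conditions of \cite{Briat:18} become necessary and sufficient once the copositive function may depend on a finite description of the next dwell-times. The necessity proof constructs the scalings as worst-case closed-loop gains. The closest earlier results are the converse small-gain theorems of Khammash and Pearson \cite{KP:91}, Khammash \cite{Khammash:93} and Shamma \cite{Shamma:91}, which concern a single given plant. Concatenating nearly worst-case experiments is an idea from that literature. Indexing Lyapunov functions by finite paths is also a known device \cite{Lee:06,Essick:14,Ahmadi:14}.

The second part deals with constant delays, where a different answer is needed. A gap between time-invariant and time-varying uncertainties is familiar from sampled-data systems \cite{Dullerud:93}, and we show that it is unbounded in the present setting. The zero-delay system can, in the other direction, be arbitrarily optimistic. For $\Tmin<\Tmax$, Theorem \ref{th:delay} gives the exact delay-independent criterion in terms of a cascade of copies of the plant with independent impulse times. It also shows that pure delays are the worst among all blocks that are scalar convolutions of gain at most one. Theorem \ref{th:multi} puts the criterion in timer-dependent form when the jumps are not delayed. Two earlier ideas are related to this construction. Bliman \cite{Bliman:02} stacked delayed copies of a time-invariant system to obtain exact delay-independent conditions. Chitour, Mazanti and Sigalotti \cite{CMS:16} expanded the solutions of difference equations over a lattice of delays to extend the Hale--Silkowski criterion to arbitrary switching. Here each lattice site carries a hybrid system, the impulses obey a dwell-time constraint, delays in time coexist with delays in the jump index, and the gain is characterized along with stability.\\

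\noindent\textbf{Notations.} Inequalities and absolute values of vectors and signals are componentwise, and $\one$ is a vector of ones. A hybrid signal is a pair $f=(f_c,f_d)$ made of a function and a sequence. Its norm is $\|f\|=\|f_c\|_{L_1}+\|f_d\|_{\ell_1}$, built on the vector norm $\|\cdot\|_1$. For a positive vector $\mu=(\mu_c,\mu_d)$ we set $\|f\|_\mu=\|\diag(\mu)f\|$. These norms are additive on nonnegative signals, a fact used throughout. For $\alpha\in\mathbb{Z}_{\ge0}^m$ we write $|\alpha|=\sum_b\alpha_b$, and $e_1,\ldots,e_m$ is the standard basis.\\

\noindent\textbf{Outline.} Section \ref{sec:prel} contains the definitions. Dynamic uncertainties are treated in Section \ref{sec:tv} and delays in Section \ref{sec:delay}. Each of these two sections ends with examples.

\section{Preliminaries}\label{sec:prel}

We study the system of \cite{Briat:18}, written in the compact form
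\begin{equation}\label{eq:sys}
\begin{array}{rcll}
\begin{bmatrix}\dot x(t)\\ y_c(t)\\ z_c(t)\end{bmatrix}&=&\mathcal{A}(t-t_k)\begin{bmatrix}x(t)\\ u_c(t)\\ w_c(t)\end{bmatrix},& t\in(t_k,t_{k+1}],\ k\ge0,\\[6mm]
\begin{bmatrix}x(t_k^+)\\ y_d(k)\\ z_d(k)\end{bmatrix}&=&\mathcal{J}\begin{bmatrix}x(t_k)\\ u_d(k)\\ w_d(k)\end{bmatrix},& k\ge1,
\end{array}
\end{equation}
with $t_0=0$ and $x(0^+)=x_0\in\mathbb{R}^n$. The loop is closed by
\begin{equation}\label{eq:loop}
u=\Delta y+v.
\end{equation}
The hybrid signals $w$ and $z$ form the performance channel. The signals $u$ and $y$, called $w_\Delta$ and $z_\Delta$ in \cite{Briat:18}, form the uncertainty channel. The input $v$ represents the free response of the uncertainty, such as the initial function of a delay.

The following assumptions are in force throughout.
\begin{itemize}
\item The dwell-times $T_k=t_{k+1}-t_k$ are arbitrary in $[\Tmin,\Tmax]$, where $0<\Tmin\le\Tmax<\infty$.
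\item The function $\mathcal{A}$ is continuous on $[0,\Tmax]$.
\item The system is internally positive: the leading $n\times n$ block of $\mathcal{A}(\tau)$ is Metzler, its other blocks are nonnegative, and $\mathcal{J}\ge0$.
\end{itemize}
The state is identified with the hybrid signal $(x(\cdot),(x(t_k))_{k\ge1})$. The \emph{horizon $k$} consists of the times in $(0,t_k]$ and the indices $1,\ldots,k$.

The uncertainty is $\Delta=\diag(\Delta_1,\ldots,\Delta_m)$, where each block is square and acts either on components of $y_c$ or on components of $y_d$. We denote by $\Pi_b$ the projection on block $b$ and write $y_b=\Pi_by$.

\begin{definition}
The sets $\Dtv,\Dbuf,\Dti,\Ddel$ consist of the operators whose blocks are all of the following type. Integrals are read as sums for discrete-time blocks.
\begin{enumerate}[(a)]
\item $\Dtv$: causal, possibly nonlinear and time-varying, with $\|\Delta_bf\|\le\|f\|$ for all $f$.
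\item $\Dbuf$ (buffers): finite, possibly empty, sums $\Delta_bf=\sum_j\varphi_j\int_{E_j}\one^Tf$. The $E_j$ are disjoint bounded intervals. Each profile $\varphi_j\ge0$ has norm at most one and bounded support, and is nonzero only strictly after $\sup E_j$.
\item $\Dti$: convolutions $\Delta_bf=\int f(\cdot-h)\,\kappa_b(dh)$, where $\kappa_b$ is a scalar measure on $[0,\infty)$, or on $\mathbb{Z}_{\ge0}$, of total variation at most one.
\item $\Ddel$: constant delays $\Delta_bf=f(\cdot-h_b)$ with $h_b>0$, an integer for discrete-time blocks.
\end{enumerate}
\end{definition}
Signals are extended by zero to the past, and the last three sets are contained in the first. For $\Delta\in\Dbuf\cup\Ddel$ the loop is solved step by step. Its solution is unique, linear in $(x_0,v,w)$, and nonnegative when these data are. The delay system of \cite[Section 4]{Briat:18} is the case $y=x$ with one block of each kind.

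\begin{definition}\label{def:rs}
The loop \eqref{eq:sys}--\eqref{eq:loop} is \emph{robustly stable} with respect to a set $\bD$ if there is a constant $c$ such that
\begin{equation}\label{eq:rs}
\|x\|+\|y\|\le c\,(\|x_0\|_1+\|v\|+\|w\|)
\end{equation}
for all $\Delta\in\bD$, all admissible impulse sequences and all locally integrable solutions. Its \emph{worst-case gain} $\gamma(\bD)$ is the supremum of $\|z\|/\|w\|$ over those solutions for which $x_0=0$, $v=0$ and $0<\|w\|<\infty$.
\end{definition}
The bound \eqref{eq:rs} gives similar bounds on $\|u\|$ and $\|z\|$. For integrable inputs it also gives $x(t)\to0$, because on $(t_k,t_{k+1}]$ the state is bounded by a constant times the sum of $\|x(t_k)\|_1$ and the input mass received on $[t_k,t_{k+1}]$.

We call \eqref{eq:sys} \emph{nominally stable} if, for $u=0$ and $w=0$, it is exponentially stable uniformly in the impulse sequence. The next result is an instance of Datko's argument \cite{Datko:72}.

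\begin{proposition}\label{prop:nom}
Robust stability with respect to $\Dbuf$ or $\Ddel$ implies nominal stability.
\end{proposition}
\begin{proof}
The nominal trajectory from $x_0$ is dominated in absolute value by a closed-loop trajectory from $|x_0|$. Hence it satisfies $\sum_{k\ge0}\|x(t_k^+)\|_1\le c'\|x_0\|_1$ with a uniform $c'$. Tails of admissible sequences are admissible, so $\|x(t_k^+)\|_1\le c'\|x(t_j^+)\|_1$ for $j\le k$. Summing over $j$ gives $(k+1)\|x(t_k^+)\|_1\le c'^2\|x_0\|_1$. A fixed number of jumps therefore halves the norm of the state.
\end{proof}

A \emph{clock} is a two-sided sequence $\sigma=(t_k)_{k\in\mathbb{Z}}$ with admissible dwell-times and arbitrary $t_0$. Under nominal stability, the open-loop system at rest at $-\infty$ defines an operator
$$M_\sigma:(u,w)\mapsto(y,z)$$
on $L_1(\mathbb{R})\times\ell_1(\mathbb{Z})$. It is linear, positive, causal and bounded uniformly in $\sigma$. For $p=(s,j)\in\mathbb{R}\times\mathbb{Z}$, let $S_pf=(f_c(\cdot-s),f_d(\cdot-j))$ and $\sigma-p=(t_{k+j}-s)_{k\in\mathbb{Z}}$. Then
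\begin{equation}\label{eq:cov}
M_\sigma S_p=S_pM_{\sigma-p}.
\end{equation}
In particular, the response to an input of bounded support is, after a translation, a trajectory of \eqref{eq:sys} with $x_0=0$.

\section{Exact stability and performance analysis of uncertain positive systems}\label{sec:tv}

This section characterizes robust stability and performance with respect to $\Dtv$. The range dwell-time result comes first and is followed by its consequences and an example.

\subsection{Range dwell-time stability and performance condition}

Given $K\ge1$, divide $[\Tmin,\Tmax]$ into $K$ closed intervals $I_1,\ldots,I_K$ of equal length. A \emph{word} $\omega\in\{1,\ldots,K\}^K$ records the intervals containing the current dwell-time and the $K-1$ following ones. We set $I(\omega)=I_{\omega_1}$ and $\theta_\omega=\max I(\omega)$. A \emph{successor} of $\omega$ is any word of the form $\omega'=(\omega_2,\ldots,\omega_K,j)$. A vector $\mu=(\mu_c,\mu_d)$ is \emph{block-constant} if its entries coincide within each uncertainty block.

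\begin{theorem}[Range dwell-time]\label{th:tv}
For any $\gamma>0$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The loop is robustly stable with respect to $\Dtv$ and $\gamma(\Dtv)<\gamma$.
\item The loop is robustly stable with respect to $\Dbuf$ and $\gamma(\Dbuf)<\gamma$.
\item The system is nominally stable, and there exist a block-constant $\mu>0$ and $\epsilon>0$ such that
\begin{equation}\label{eq:S1}
\|y\|_\mu+\|z\|\le\|u\|_\mu+\gamma\|w\|-\epsilon(\|u\|+\|w\|)
\end{equation}
for all clocks $\sigma$ and all integrable $u,w\ge0$, where $(y,z)=M_\sigma(u,w)$.
\item There exist $K\ge1$, a block-constant $\mu>0$ and continuously differentiable functions $\zeta_\omega:[0,\theta_\omega]\to\mathbb{R}^n_{>0}$ such that
\begin{equation}\label{eq:flow}
\begin{bmatrix}\dot\zeta_\omega(\tau)\\0\\0\end{bmatrix}^T+\begin{bmatrix}\zeta_\omega(\tau)\\ \mu_c\\ \one\end{bmatrix}^T\mathcal{A}(\tau)<\begin{bmatrix}0\\ \mu_c\\ \gamma\one\end{bmatrix}^T
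\end{equation}
and
\begin{equation}\label{eq:jump}
\begin{bmatrix}\zeta_{\omega'}(0)\\ \mu_d\\ \one\end{bmatrix}^T\mathcal{J}<\begin{bmatrix}\zeta_\omega(\theta)\\ \mu_d\\ \gamma\one\end{bmatrix}^T
\end{equation}
hold for all words $\omega$, all successors $\omega'$, all $\tau\in[0,\theta_\omega]$ and all $\theta\in I(\omega)$.
\end{enumerate}
When they hold, every sufficiently large $K$ can be used in (d).
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) follows from $\Dbuf\subset\Dtv$.

\textbf{(b)$\Rightarrow$(c).} Nominal stability is Proposition \ref{prop:nom}. With $c$ as in \eqref{eq:rs}, choose $\eta>0$ such that $\gamma_1:=\gamma(\Dbuf)+\eta c<\gamma$. Define the cost of a trajectory as $\Phi=\|z\|+\eta\|y\|$. Let $\nu_b$ be the supremum of $\Phi$ over all impulse sequences and all buffers, when $x_0=0$, $w=0$, $v=v_b\ge0$ and $\|v\|\le1$. This number is finite by robust stability. By linearity, every buffer loop with $x_0=0$ and $v,w\ge0$ satisfies
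\begin{equation}\label{eq:value}
\Phi\le\sum_b\nu_b\|v_b\|+\gamma_1\|w\|.
\end{equation}

Fix an open-loop trajectory with $x_0=0$ and integrable $u,w\ge0$, a horizon $k$ and $\delta>0$. Let $\Phi_0$ be its cost and $m_b$ the norm of $y_b$, both over that horizon. For each $b$, choose an impulse sequence, a buffer $\Delta^b$, an input $\varphi^b\ge0$ in block $b$ of norm at most one, and a horizon $k_b$ over which the closed-loop cost is at least $\nu_b-\delta$. We enlarge $k_b$ so that the horizon contains all intervals and profiles of $\Delta^b$. By causality, we may truncate $\varphi^b$ to this horizon.

Now concatenate the first $k$ dwell-times of the given trajectory with the first $k_1,\ldots,k_m$ dwell-times of the chosen sequences, and continue arbitrarily. This gives an admissible sequence that starts with segments numbered $0,1,\ldots,m$. Let $\Delta$ consist of the following terms, for each $b$:
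\begin{itemize}
\item the terms of $\Delta^b$, translated to segment $b$;
\item one term in block $b$ that collects $y_b$ on segment $0$ and whose profile is $\varphi^b$, translated to segment $b$.
\end{itemize}
The collecting intervals of each block are disjoint, so $\Delta\in\Dbuf$.

Drive this loop from $x_0=0$ with $v=u$ and $w$ on segment $0$, and with zero inputs afterwards. On segment $0$ the output of $\Delta$ vanishes, so the given open-loop trajectory is reproduced. On segment $b$ we find the $b$-th chosen loop, with input $m_b\varphi^b$ and a nonnegative initial state. Its cost is therefore at least $m_b(\nu_b-\delta)$. Hence \eqref{eq:value} gives
$$\Phi_0+\sum_b(\nu_b-\delta)m_b\le\sum_b\nu_b\|u_b\|+\gamma_1\|w\|.$$
Let $\delta\to0$ and $k\to\infty$, and give $\mu$ the value $\nu_b+\eta$ on block $b$. We obtain \eqref{eq:S1} with $\epsilon=\min\{\eta,\gamma-\gamma_1\}$. It extends to all clocks by \eqref{eq:cov} and the density of inputs of bounded support.

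\textbf{(c)$\Rightarrow$(d).} Let $\bT=(T_0,T_1,\ldots)$ be a dwell-time sequence, $\bT'=(T_1,T_2,\ldots)$ and $\tau\in[0,T_0]$. Run \eqref{eq:sys} with zero inputs from the state $\xi\ge0$ and the timer value $\tau$, so that the first jump occurs after a time $T_0-\tau$. For $\eta\ge0$, define the vector $\lambda_\eta(\tau,\bT)$ by
$$\lambda_\eta(\tau,\bT)^T\xi=\|y\|_\mu+\|z\|+\eta\|x\|.$$
The contribution of each dwell interval and of each jump is continuous in $(\tau,\bT)$, and these contributions decay at a uniform geometric rate. Thus $\lambda_\eta$ is continuous on its domain, which is compact for the product topology, and $\lambda_\eta-\lambda_0=O(\eta)$ uniformly. Moreover, $\lambda_\eta>0$ for $\eta>0$, since a nonzero $\xi$ gives a nonzero state just before the first jump.

In \eqref{eq:flow}--\eqref{eq:jump}, substitute $\lambda_\eta(\cdot,\bT)$ for $\zeta_\omega$, $\lambda_\eta(0,\bT')$ for $\zeta_{\omega'}(0)$ and $T_0$ for $\theta$. Splitting the cost at an intermediate time, or at the first jump, shows that the first $n$ columns hold with slack exactly $\eta$. Consider next an input column with $\eta=0$. By variation of constants, its left-hand side is the value of $\|y\|_\mu+\|z\|$ produced per unit of input applied in that channel at that instant. Apply \eqref{eq:S1} to a unit discrete pulse, or to continuous pulses of unit mass and vanishing width. This shows that the column holds with slack at least $\epsilon$, the end points $\tau\in\{0,T_0\}$ being covered by continuity. We may thus fix a small $\eta>0$ for which all columns hold with a positive slack independent of $(\tau,\bT)$.

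For a word $\omega$, set $\bT^\omega=(\max I_{\omega_1},\ldots,\max I_{\omega_K},\Tmax,\Tmax,\ldots)$ and $\zeta_\omega=\lambda_\eta(\cdot,\bT^\omega)$. This function solves a linear differential equation with continuous coefficients and satisfies \eqref{eq:flow}. If $\omega'$ is a successor of $\omega$, then $(\bT^\omega)'$ and $\bT^{\omega'}$ share their first $K-1$ entries. In addition, $|\theta-\theta_\omega|\le(\Tmax-\Tmin)/K$ on $I(\omega)$. By the uniform continuity of $\lambda_\eta$, \eqref{eq:jump} holds for all large $K$.

\textbf{(d)$\Rightarrow$(a).} By compactness, \eqref{eq:flow}--\eqref{eq:jump} hold with a common slack $\epsilon>0$. Given a solution, let $\bar x,\bar y,\bar z$ be the open-loop response to $|x_0|,|u|,|w|$. By positivity, it dominates $|x|,|y|,|z|$. Choose $i_k$ with $T_k\in I_{i_k}$, let $\omega(k)=(i_k,\ldots,i_{k+K-1})$, and set $V(t)=\zeta_{\omega(k)}(t-t_k)^T\bar x(t)$ on $(t_k,t_{k+1}]$. Multiply \eqref{eq:flow}--\eqref{eq:jump} on the right by the stacked vectors $(\bar x,|u|,|w|)$, then integrate and sum over a finite horizon. Since $V\ge0$,
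$$\|\bar y\|_\mu+\|\bar z\|+\epsilon(\|\bar x\|+\|u\|+\|w\|)\le V(0^+)+\|u\|_\mu+\gamma\|w\|$$
over that horizon. The blocks are causal contractions and $\mu$ is block-constant, so $\|u\|_\mu\le\|\bar y\|_\mu+\|v\|_\mu$ over the same horizon. Consequently,
$$\|z\|+\epsilon(\|x\|+\|u\|)\le V(0^+)+\|v\|_\mu+(\gamma-\epsilon)\|w\|.$$
Letting the horizon grow, and bounding $y$ through the output equations, proves (a).
\end{proof}

For $K=1$, statement (d) is the condition of \cite[Theorem 6]{Briat:18} with constant scalings and strict inequalities. Its conservatism with respect to $\Dtv$ is thus entirely due to the use of a single function $\zeta$.

\subsection{Consequences}

\begin{corollary}[Constant dwell-time]
If $\Tmin=\Tmax$, then statement (d) of Theorem \ref{th:tv} with $K=1$ is necessary and sufficient for statement (a).
\end{corollary}
\begin{proof}
There is only one dwell-time sequence, so the last step of (c)$\Rightarrow$(d) involves no approximation.
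\end{proof}

\begin{remark}[A single destabilizing operator]
Suppose that the system is nominally stable but not robustly stable with respect to $\Dtv$. For $\gamma$ large, the proof of (b)$\Rightarrow$(c) only needs nominal stability and a bound $\|y\|\le c(\|v\|+\|w\|)$ for buffer loops with $x_0=0$ and $v,w\ge0$. This bound must therefore fail. For each $j$, choose a buffer loop with inputs of norm at most $2^{-j}$ and with $\|y\|\ge1$ over a finite horizon. Concatenating these loops gives one impulse sequence, one linear positive $\Delta\in\Dtv$ and one integrable input for which $\|y\|=\infty$.
\end{remark}

\begin{remark}[Parametric uncertainties]
The system may also contain memoryless blocks $\delta(t)I$ or $\delta(k)I$ with $|\delta|\le1$. Assume that the feedthrough matrices of these channels have spectral radius less than one, for all $\tau$. Closing the blocks with $\delta=1$, as in \cite[Section 3.3]{Briat:18}, gives a positive system of the form \eqref{eq:sys}. Its response to $|x_0|,|u|,|w|$ dominates the response obtained with any other parameter values, and $\delta\equiv1$ is admissible. Theorem \ref{th:tv} applied to that system is therefore exact for the mixed structure.
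\end{remark}

\subsection{Computational considerations}\label{sec:comp}

The inequalities \eqref{eq:flow}--\eqref{eq:jump} are strict and linear in $(\zeta_\omega,\mu,\gamma)$, so the $\zeta_\omega$ may be taken polynomial. Handelman's theorem \cite{Handelman:88} states that a polynomial which is positive on a compact polytope with nonempty interior is a nonnegative combination of products of the affine functions defining the polytope. If $\mathcal{A}$ is polynomial, statement (a) therefore holds if and only if some member of an explicit family of finite linear programs is feasible. There are $K^K$ words, and no claim of efficiency is made.

\subsection{Example}

Let $[\Tmin,\Tmax]=[1,2]$, $C=\begin{bmatrix}4&1/16\end{bmatrix}$ and $g\ge0$, and consider
$$\dot x=\diag(-\ln4,\ln4)\,x,\qquad x(t_k^+)=\one\left(\tfrac23Cx(t_k)+u_d(k)\right),\qquad y_d(k)=g\,Cx(t_k).$$
Flowing from the state $\one$ for a time $\theta$ gives $Cx=4^{1-\theta}+4^{\theta-2}$, whose maximum on $[1,2]$ is $5/4$. The system is thus nominally stable, and the largest gain from $u$ to $y$ is $\frac54g/(1-\frac56)=\frac{15}2g$. By Theorem \ref{th:tv}, the loop is robustly stable with respect to $\Dtv$, and (d) is feasible, exactly when $g<2/15$.

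The conditions of \cite[Theorem 6]{Briat:18} are infeasible for every $g\ge0$. Indeed, let $s=\one^T\zeta(0)>0$. The flow condition gives $\zeta_1(1)\le4\zeta_1(0)$ and $\zeta_2(2)\le\zeta_2(0)/16$, while the jump condition gives $\zeta(\theta)^T\ge\frac23sC$. Both entries of $\zeta(0)$ would then be at least $\frac23s$, which is impossible.

\section{Exact analysis of impulsive linear positive systems with delays}\label{sec:delay}

A buffer can concentrate a signal at the most harmful instant, whereas a constant delay can only translate it. Theorem \ref{th:tv} is therefore only sufficient for $\Ddel$. A long delay does, however, let the translated signal meet impulse times that are unrelated to those it met before. This section shows that nothing else needs to be taken into account.

\subsection{Preliminaries}

Assume nominal stability. Given clocks $(\sigma_\alpha)_{\alpha\in\mathbb{Z}_{\ge0}^m}$ and integrable $u,w\ge0$, define the \emph{cascade}
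\begin{equation}\label{eq:cascade}
(y^0,z^0)=M_{\sigma_0}(u,w),\qquad(y^\alpha,z^\alpha)=M_{\sigma_\alpha}(u^\alpha,0),\quad u^\alpha=\sum_{b:\,\alpha_b\ge1}\Pi_by^{\alpha-e_b}\quad(\alpha\ne0).
\end{equation}
It contains neither delay nor feedback. The total outputs of its $r$-th layer are
$$Y_r=\sum_{|\alpha|=r}\|y^\alpha\|,\qquad Y_r^\mu=\sum_{|\alpha|=r}\|y^\alpha\|_\mu,\qquad Z_r=\sum_{|\alpha|=r}\|z^\alpha\|.$$
Linearity gives the following \emph{restart property}. The signals in the layers beyond $r$ are the sums of those of the cascades rooted at the sites $\alpha$ with $|\alpha|=r+1$, having inputs $(u^\alpha,0)$ and clocks $(\sigma_{\alpha+\beta})_\beta$. The norms of these inputs add up to $Y_r$, and their $\mu$-norms add up to $Y_r^\mu$.

The cascade will be compared with the successive passes around the actual loop. For one clock $\sigma$ and a positive $\Delta\in\Dti$, these are
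\begin{equation}\label{eq:passes}
(y^{[0]},z^{[0]})=M_\sigma(u,w),\qquad(y^{[r+1]},z^{[r+1]})=M_\sigma(\Delta y^{[r]},0).
\end{equation}
For $\Delta\in\Ddel$ and inputs of bounded support, their sum is locally finite. After a translation, it is the closed-loop output for $x_0=0$ and external inputs $v=u$ and $w$.

\subsection{Independent clocks}

The first result shows that a loop with distributed delays is an average of cascades.

\begin{proposition}\label{prop:upper}
Assume nominal stability, and let the kernels of $\Delta\in\Dti$ be probability measures. For every clock $\sigma$, there is a random family of clocks $(\sigma_\alpha)$ such that
$$\|y^{[r]}\|=\mathbb{E}[Y_r]\quad\text{and}\quad\|z^{[r]}\|=\mathbb{E}[Z_r]$$
for all $r\ge0$ and all integrable $u,w\ge0$.
\end{proposition}
\begin{proof}
Let $h_{b,\ell}$, for $1\le b\le m$ and $\ell\ge1$, be independent random variables with laws $\kappa_b$. Set $p_{b,\ell}=(h_{b,\ell},0)$ for continuous-time blocks and $p_{b,\ell}=(0,h_{b,\ell})$ for discrete-time blocks. Then $\Delta\Pi_bf=\mathbb{E}[S_{p_{b,\ell}}\Pi_bf]$, where the expectation is a Bochner integral. Define
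$$p_\alpha=\sum_{b=1}^m\sum_{\ell=1}^{\alpha_b}p_{b,\ell},\qquad\sigma_\alpha=\sigma-p_\alpha.$$
Insert $\Delta=\sum_b\Delta\Pi_b$ in \eqref{eq:passes}. The $r$-th pass becomes a sum over the sequences $(b_1,\ldots,b_r)$ of blocks traversed. In each term, replace the $\ell$-th occurrence of $\Delta\Pi_b$ by $S_{p_{b,\ell}}\Pi_b$. No variable is used twice within a term, so by independence the expectation of the new term is the original one.

After an initial part of the sequence in which each block $b$ occurs $\beta_b$ times, the accumulated shift is $p_\beta$, whatever the order of the occurrences. Move all shifts to the left using \eqref{eq:cov} and $S_p\Pi_b=\Pi_bS_p$. The operator $M_\sigma$ applied after that initial part then becomes $M_{\sigma_\beta}$. Grouping the sequences by their final counts $\alpha$ yields the expansion of \eqref{eq:cascade}, so that
$$(y^{[r]},z^{[r]})=\mathbb{E}\Big[\sum_{|\alpha|=r}S_{p_\alpha}(y^\alpha,z^\alpha)\Big].$$
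All these signals are nonnegative and shifts preserve norms, which gives the result.
\end{proof}

Conversely, any finite part of a cascade can be reproduced with pure delays and a single clock.

\begin{proposition}\label{prop:lower}
Assume nominal stability and $\Tmin<\Tmax$. Let a cascade \eqref{eq:cascade}, an integer $N\ge1$ and $\delta>0$ be given. There exist $\Delta\in\Ddel$, a clock $\sigma$ and a truncation of $(u,w)$ to a bounded set whose passes \eqref{eq:passes} satisfy
$$\|y^{[r]}\|\ge Y_r-\delta\quad\text{and}\quad\|z^{[r]}\|\ge Z_r-\delta\qquad(0\le r<N).$$
\end{proposition}
\begin{proof}
Only the sites with $|\alpha|<N$ are considered. Write $\sigma_\alpha=(t_k^\alpha)_k$, and let $\Lambda_\alpha$ be the truncation to the times in $(t_{-W}^\alpha,t_W^\alpha]$ and the indices in $(-W,W]$. Denote with a tilde the signals of the cascade in which $M_{\sigma_\alpha}$ is replaced by $\Lambda_\alpha M_{\sigma_\alpha}\Lambda_\alpha$. These operators are uniformly bounded and converge strongly to $M_{\sigma_\alpha}$ as $W\to\infty$. We can thus fix an integer $W$ for which each of the first $N$ layer totals decreases by at most $\delta$. By causality, $\Lambda_\alpha M_{\sigma_\alpha}\Lambda_\alpha$ depends only on $(t_k^\alpha)_{|k|\le W}$.

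Let $T=(\Tmin+\Tmax)/2$ and $\iota(\alpha)=\sum_b\alpha_bN^{b-1}$. The map $\iota$ is additive, and it is injective on the sites considered. For a large integer $L$, set $q_\alpha=L\iota(\alpha)\,(T,1)$ and prescribe
$$t_{k+L\iota(\alpha)}=t_k^\alpha+LT\iota(\alpha)\qquad(|k|\le W).$$
Consider two consecutive prescribed pieces $\alpha$ and $\beta$, with $d=\iota(\beta)-\iota(\alpha)\ge1$. The length of the gap between them, divided by the number of dwell intervals that it must contain, is
$$\frac{LdT+t_{-W}^\beta-t_W^\alpha}{Ld-2W}.$$
This ratio tends to $T\in(\Tmin,\Tmax)$ as $L\to\infty$. For $L$ large, every gap can therefore be filled with equal admissible dwell-times. Extending at both ends gives a clock $\sigma$ such that $\sigma-q_\alpha$ agrees with $\sigma_\alpha$ for $|k|\le W$. By \eqref{eq:cov} and positivity,
\begin{equation}\label{eq:dom}
M_\sigma S_{q_\alpha}f\ge S_{q_\alpha}\Lambda_\alpha M_{\sigma_\alpha}\Lambda_\alpha f\qquad(f\ge0).
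\end{equation}

Choose $h_b=LTN^{b-1}$ for continuous-time blocks and $h_b=LN^{b-1}$ for discrete-time blocks. A block sees only one of the two coordinates of a shift, so $\Delta\Pi_b=S_{q_{e_b}}\Pi_b$. With the input $\Lambda_0(u,w)$, we claim that
$$(y^{[r]},z^{[r]})\ge\sum_{|\alpha|=r}S_{q_\alpha}(\tilde y^\alpha,\tilde z^\alpha)\qquad(r<N).$$
For $r=0$ this is \eqref{eq:dom}. If it holds for some $r<N-1$, then $q_\alpha+q_{e_b}=q_{\alpha+e_b}$ gives $\Delta y^{[r]}\ge\sum_{|\beta|=r+1}S_{q_\beta}\tilde u^\beta$, and \eqref{eq:dom} gives the claim for $r+1$. Taking norms completes the proof.
\end{proof}

\subsection{Range dwell-time}

We say that the \emph{condition of level $N$} holds for $\gamma$ if there exist a vector $\mu>0$, not necessarily block-constant, and $\epsilon>0$ such that
\begin{equation}\label{eq:SN}
Y_{N-1}^\mu+\sum_{r<N}Z_r\le\|u\|_\mu+\gamma\|w\|-\epsilon(\|u\|+\|w\|)
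\end{equation}
for all families of clocks and all integrable $u,w\ge0$. These constraints are linear in $(\mu,\gamma,\epsilon)$, and level one is the constant scaling inequality \eqref{eq:S1}. Let $\gamma_N$ be the infimum of the feasible values of $\gamma$.

\begin{theorem}[Range dwell-time, constant delays]\label{th:delay}
Assume that $\Tmin<\Tmax$. For any $\gamma>0$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The loop is robustly stable with respect to $\Dti$ and $\gamma(\Dti)<\gamma$.
\item The loop is robustly stable with respect to $\Ddel$ and $\gamma(\Ddel)<\gamma$.
\item The system is nominally stable and the condition of level $N$ holds for some $N\ge1$.
\end{enumerate}
When they hold, there exist $C>0$ and $\rho\in(0,1)$ such that, for all large $N$,
\begin{equation}\label{eq:rate}
\gamma(\Dti)=\gamma(\Ddel)\le\gamma_N\le\gamma(\Ddel)+C\rho^N.
\end{equation}
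\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) follows from $\Ddel\subset\Dti$.

\textbf{(b)$\Rightarrow$(c).} Nominal stability is Proposition \ref{prop:nom}. By robust stability and linearity, every delay loop with $x_0=0$ satisfies $\|y\|\le c(\|v\|+\|w\|)$ and $\|z\|\le c_1\|v\|+\gamma(\Ddel)\|w\|$, with uniform constants. Apply Proposition \ref{prop:lower}, let $\delta\to0$ and then let $N\to\infty$. Every cascade thus satisfies
\begin{equation}\label{eq:sums}
\sum_{r\ge0}Y_r\le c(\|u\|+\|w\|),\qquad\sum_{r\ge0}Z_r\le c_1\|u\|+\gamma(\Ddel)\|w\|.
\end{equation}
Let $a_r$ be the supremum of $Y_r$ over all cascades with $\|u\|+\|w\|\le1$. The restart property and \eqref{eq:sums} give $Y_r\le cY_j$ for $j<r$. Summing over $j$ yields $a_r\le c^2/r$. The restart property also gives $a_{r+s+1}\le a_ra_s$, so $a_r$ decays geometrically.

Take $\mu=(c_1+1)\one$ and $\delta_N=(c_1+1)a_{N-1}$. The left-hand side of \eqref{eq:SN} is then at most
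$$\|u\|_\mu-(1-\delta_N)\|u\|+(\gamma(\Ddel)+\delta_N)\|w\|.$$
This proves (c) for all large $N$. It also proves that $\gamma_N\le\gamma(\Ddel)+\delta_N$ whenever $\delta_N<1$.

\textbf{(c)$\Rightarrow$(a).} In any cascade, put $U_0=\|u\|_\mu$ and $U_i=Y_{iN-1}^\mu$ for $i\ge1$. Choose $\epsilon'\in(0,1)$ with $\epsilon'\mu\le\epsilon\one$. By \eqref{eq:SN} and the restart property,
$$U_{i+1}+\sum_{r=iN}^{(i+1)N-1}Z_r\le(1-\epsilon')U_i+\begin{cases}(\gamma-\epsilon)\|w\|,&i=0,\\0,&i\ge1.\end{cases}$$
Sum over $i$, and bound the intermediate layers using the uniform boundedness of $M_\sigma$. For some constant $c_2$, we obtain
\begin{equation}\label{eq:sums2}
\sum_{r\ge0}Y_r\le c_2(\|u\|+\|w\|),\qquad\sum_{r\ge0}Z_r\le\|u\|_\mu+(\gamma-\epsilon)\|w\|.
\end{equation}
By Proposition \ref{prop:upper}, the same bounds hold for $\sum_r\|y^{[r]}\|$ and $\sum_r\|z^{[r]}\|$ whenever the kernels are probability measures.

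Now let $\Delta\in\Dti$, and choose $\bar\Delta$ with probability kernels $\bar\kappa_b\ge|\kappa_b|$. Write the first output of $M_\sigma$ as $y=Pu+Qw$. Consider a solution with $x_0=0$, and let $\hat u$ be the truncation of $|u|$ to a finite horizon. Causality and positivity give $\hat u\le\bar\Delta P\hat u+f$, where $f=|v|+\bar\Delta Q|w|$. Iterating,
$$\hat u\le\sum_{i<r}(\bar\Delta P)^if+(\bar\Delta P)^r\hat u.$$
The last term tends to zero, because the passes generated by $(\hat u,0)$ are summable. Hence $|u|\le\sum_{i\ge0}(\bar\Delta P)^if$. It follows that $|y|$ and $|z|$ are dominated by the sums of the passes generated by $\bar\Delta$ and $(|v|,|w|)$. Thus
$$\|y\|\le c_2(\|v\|+\|w\|),\qquad\|z\|\le\|v\|_\mu+(\gamma-\epsilon)\|w\|,$$
and nominal stability bounds $\|x\|$. If $x_0\ne0$, subtract the nominal free response $(x^f,y^f,z^f)$, whose norm is $O(\|x_0\|_1)$, and replace $v$ by $v+\Delta y^f$. This proves (a).

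The equivalence holds for every $\gamma$, which gives the equality and the first inequality in \eqref{eq:rate}. The second inequality was obtained above.
\end{proof}

\begin{remark}
The implication (c)$\Rightarrow$(a) does not use $\Tmin<\Tmax$. The converse concerns bounds that are uniform in the delays, as in Definition \ref{def:rs}. We do not claim that the failure of (c) produces an unstable system for one fixed value of the delays.
\end{remark}

\subsection{Timer-dependent conditions}

Suppose now that all blocks are continuous-time blocks. The first $N$ layers of the cascade then form a finite-dimensional positive impulsive system. It has $R=\binom{N+m-1}{m}$ copies of the plant, a stacked state $X=(x^1,\ldots,x^R)$ and timers $\tau=(\tau_1,\ldots,\tau_R)$. Eliminating the interconnection signals layer by layer gives a continuous matrix $\mathcal{A}_N(\tau)$ that maps $(X,u,w_c)$ to
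$$\Big(\dot X,\ \sum_{|\alpha|=N-1}y^\alpha,\ \sum_{|\alpha|<N}z_c^\alpha\Big).$$
An impulse of copy $i$ is described by a matrix $\mathcal{J}_i$ that maps $(X,w_d)$ to $(X^+,z_d^i)$. It changes only $x^i$, and its $w_d$-columns vanish unless $i$ is the copy $\alpha=0$.

A \emph{label} $\Omega=(\omega^1,\ldots,\omega^R)$ assigns a word of $\{1,\ldots,K\}^K$ to each copy. We set $Q_\Omega=\prod_i[0,\theta_{\omega^i}]$, and $D=\sum_i\partial/\partial\tau_i$ denotes the derivative along $\one$.

\begin{theorem}[Range dwell-time, delays in the flow]\label{th:multi}
Assume that $\Tmin<\Tmax$ and that all blocks are continuous-time blocks. The statements of Theorem \ref{th:delay} hold if and only if there exist $N,K\ge1$, a vector $\mu>0$ and polynomials $\zeta_\Omega:Q_\Omega\to\mathbb{R}_{>0}^{nR}$ such that
\begin{equation}\label{eq:mflow}
\begin{bmatrix}D\zeta_\Omega(\tau)\\0\\0\end{bmatrix}^T+\begin{bmatrix}\zeta_\Omega(\tau)\\ \mu\\ \one\end{bmatrix}^T\mathcal{A}_N(\tau)<\begin{bmatrix}0\\ \mu\\ \gamma\one\end{bmatrix}^T
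\end{equation}
for all $\Omega$ and all $\tau\in Q_\Omega$, and
\begin{equation}\label{eq:mjump}
\begin{bmatrix}\zeta_{\Omega'}(\tau')\\ \one\end{bmatrix}^T\mathcal{J}_i<\begin{bmatrix}\zeta_\Omega(\tau)\\ \gamma\one\end{bmatrix}^T
\end{equation}
for all $i$, all $\Omega$ and all $\tau\in Q_\Omega$ with $\tau_i\in I(\omega^i)$. Here $\tau'$ is $\tau$ with $\tau_i$ reset to zero, and $\Omega'$ is $\Omega$ with $\omega^i$ replaced by any of its successors.
\end{theorem}
\begin{proof}
\textbf{Sufficiency.} Let $V=\zeta_\Omega(\tau)^TX$, where $\Omega$ records the upcoming dwell-times of each copy. Simultaneous impulses act on different copies and can be processed one after the other. Integrating and summing \eqref{eq:mflow}--\eqref{eq:mjump} along nonnegative trajectories gives \eqref{eq:SN}, first for inputs of bounded support and then by density. With zero inputs, $V$ is comparable to $\|X\|_1$, decays at a uniform exponential rate along the flow, and does not increase at jumps. The copy $\alpha=0$ is the nominal system, which is therefore stable.

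\textbf{Necessity.} Assume statement (c) of Theorem \ref{th:delay}. For dwell-time sequences $\bT=(\bT^1,\ldots,\bT^R)$ and timers $\tau_i\in[0,T_0^i]$, define $\lambda_\eta(\tau,\bT)$ by
$$\lambda_\eta(\tau,\bT)^T\xi=Y_{N-1}^\mu+\sum_{r<N}Z_r+\eta\sum_i\|x^i\|,$$
evaluated on the zero-input trajectory from $X=\xi\ge0$. The norm $\|x^i\|$ includes the samples at the impulses of copy $i$ only.

Over finitely many of its jumps, the state and the outputs of one copy depend continuously, in $L_1\times\ell_1$, on its initial timer, its dwell-times and its $L_1$ input. By induction on the layers, the same holds for the cascade. The cascade is block-triangular with uniformly exponentially stable diagonal blocks, so the tails of the cost are uniformly small. Hence $\lambda_\eta$ is continuous on its compact domain. As before, it is positive for $\eta>0$ and $\lambda_\eta-\lambda_0=O(\eta)$.

Substitute $\lambda_\eta$ in \eqref{eq:mflow}--\eqref{eq:mjump}, with the jump of copy $i$ taken at $\tau_i=T_0^i$ and followed by the shift of $\bT^i$. Since the clocks are independent, every configuration $(\tau,\bT)$ with $0<\tau_i<T_0^i$ for all $i$ occurs at a given time for some family of clocks. The same holds at an impulse of the copy $\alpha=0$ for the remaining timers. The pulse argument in the proof of Theorem \ref{th:tv}, applied to \eqref{eq:SN}, and continuity then show that all input columns have a uniform positive slack for small $\eta>0$. Splitting the cost shows that the state columns hold with slack $\eta$ in \eqref{eq:mflow}, and as non-strict inequalities in \eqref{eq:mjump}.

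To make the latter strict, replace $\lambda_\eta$ by $\tilde\lambda=e^{s\sum_i\tau_i}\lambda_\eta$. For small $s>0$, the strict inequalities are preserved. A jump decreases $\sum_i\tau_i$ by at least $\Tmin$ and the output terms are nonnegative. The state columns on the left of \eqref{eq:mjump} are therefore at most $e^{-s\Tmin}\tilde\lambda(\tau,\bT)^T$, and all columns now have a uniform positive slack.

Set $\zeta_\Omega=\tilde\lambda(\cdot,\bT^{\omega^1},\ldots,\bT^{\omega^R})$. Uniform continuity gives \eqref{eq:mflow}--\eqref{eq:mjump} for large $K$, exactly as in Theorem \ref{th:tv}. Both $\zeta_\Omega$ and $D\zeta_\Omega$ are continuous on $Q_\Omega$. Compose $\zeta_\Omega$ with a slight contraction towards the center of the box, mollify it, and approximate the result by a polynomial in the $C^1$ norm. This approximates $\zeta_\Omega$ and $D\zeta_\Omega$ uniformly, so the strict inequalities are preserved.
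\end{proof}

When $\mathcal{A}$ is polynomial, these conditions reduce to finite linear programs as in Section \ref{sec:comp}. No commutation between a timer-dependent scaling and a delay is required.

\subsection{Examples}

In both examples, $\Tmin<\Tmax=1$ and $g>0$. There is one scalar continuous-time block and no performance channel. Both systems are nominally stable, since their free responses vanish after two jumps. By superposition, it is enough to bound the responses to unit pulses.

\subsubsection{The conservatism of constant scalings is unbounded}

For $a>0$, consider a filter followed by a sample-and-hold:
$$\dot x_1=-ax_1+agu,\qquad\dot x_2=0,\qquad x_1(t_k^+)=0,\qquad x_2(t_k^+)=x_1(t_k),\qquad y=x_2.$$
A unit pulse produces an output of height at most $ag$ on one dwell interval. The output mass approaches $ag$ for pulses applied just before an impulse that starts an interval of length one. Level one therefore holds exactly when $g<1/a$. By Theorem \ref{th:tv}, this is the exact margin for $\Dtv$.

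Now let $\varrho=g(1-e^{-a})$. Each further copy multiplies the maximal height of a signal by at most $\varrho$, and extends its support to the right by at most $2$. Hence $Y_r\le2(r+1)ag\varrho^r\|u\|$, and the condition of level $N$ holds for large $N$ if $\varrho<1$. If $\varrho\ge1$, take $T_k\equiv1$, $x_0=(0,1)$ and an initial function equal to one. Then $x_2\ge1$ at all times. The loop is thus robustly stable with respect to $\Ddel$, or to $\Dti$, exactly when
$$g<\frac1{1-e^{-a}}.$$
Theorems \ref{th:delay} and \ref{th:multi} certify this whole range, which is more than $a$ times the range certified by constant scalings.

\subsubsection{The zero-delay system is not the worst case}

Consider the reset integrator
$$\dot x=gu,\qquad x(t_k^+)=0,\qquad y=x.$$
The zero-delay loop $u=y$ is stable for every $g$, and level one holds exactly when $g<1$.

At level two, a unit pulse at time $0$ produces a signal of height $g$ supported in $[0,1]$. The second copy then delivers a mass of at most $g^2\int_0^1d(t)\,dt$, where $d(t)$ is the time remaining until its next impulse. Let $s$ be its last impulse in $[0,1]$. Then $d(t)\le s-t$ for $t<s$ and $d(t)\le s+1-t$ for $t>s$, so the integral is at most $s^2/2+(1-s^2)/2=1/2$. Level two thus already certifies every $g<\sqrt2$.

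On the other hand, take $T_k\equiv1$, $h=1/2$ and $g=2\ln(1+\sqrt2)$, so that $\sinh(g/2)=1$. The $1$-periodic function equal to $\sinh(gt)$ on $(0,\frac12]$ and to $\cosh(g(t-\frac12))$ on $(\frac12,1]$ solves the delayed loop. The delay-independent margin therefore lies between $\sqrt2$ and $2\ln(1+\sqrt2)\approx1.763$, although the zero-delay margin is infinite.

\section{Conclusion and future works}

The sufficient range dwell-time conditions of \cite{Briat:18} have been replaced by necessary and sufficient ones, for positive minimal dwell-time and uniform robust stability. Constant scalings are exact for block-diagonal causal contractions. For constant delays and $\Tmin<\Tmax$, the exact criterion is given by a cascade with independent clocks.

Several questions are left open. When the jumps are delayed, the exact condition \eqref{eq:SN} has finitely many variables but infinitely many constraints, and we have not reduced it to finite linear programs. The minimum dwell-time case has not been treated. Finally, our certificates depend on future dwell-times. This is harmless for analysis, but it would have to be addressed in the design of causal interval observers.

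\end{document}
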